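# Exact Solutions of a Wide Deep Linear Network with Vector Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziyin, Li and Meng found the global minima of a deep linear network with weight decay and stochastic neurons when the label is a scalar, and asked whether an exact solution exists for vector labels. We solve the vector problem at every depth, for almost all data, once the hidden layers are wider than a data-dependent threshold. If the optimal predictor has rank $r$, each hidden layer of each global minimum consists of exactly $r$ groups of neurons that are identical up to sign. The weights between groups are given by one analytic function, independent of the widths. When the data moments satisfy a commutation condition, which is automatic for scalar labels, we obtain a closed form up to $r$ scalars and the group sizes. No data-independent width threshold is possible. For $r\ge2$, the number of bad local minima grows at least polynomially with the width, even with one hidden layer.

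## 1 Introduction

Deep linear networks are among the few models in which the joint effect of depth and regularization can be computed. We study the objective

$$
\mathcal L(W)=\mathbb E\,\|W_L\Xi_DW_D\cdots\Xi_1W_1x-y\|^2+\gamma\sum_{l=1}^{L}\|W_l\|^2 ,\tag{1}
$$

where $x\in\mathbb R^d$, $y\in\mathbb R^m$ and $\gamma>0$. There are $D\geq1$ hidden layers of widths $n_1,\dots,n_D$, and $L=D+1$. The matrices $\Xi_l$ are diagonal. Their diagonal entries are independent of each other and of the data, with mean $1$ and variance $\sigma_l^2>0$. Dropout is one example.

For $m=1$, the main theorem of Ziyin, Li and Meng (2022) says that all neurons in a layer of a global minimum agree up to sign, and it determines the weights up to one scalar. They left $m>1$ open. Their argument averages two neurons. This fails for vector outputs, because an average of two rank-one maps need not have rank one.

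Our main contribution is a description of all global minima of (1) for arbitrary $m$ and $D$. The networks must be wide, but the description holds exactly at finite width. We prove the following.

1. A predictor of rank $r$ uses exactly $r$ kinds of neurons per layer.
   - This holds for almost all data, with no whitening or alignment assumption. The limiting neurons and their proportions come from the eigenvectors of a matrix geometric mean (Theorem 2).
2. For commuting data, the network splits into $r$ disconnected subnetworks.
   - Each subnetwork is a solution of Ziyin–Li–Meng type, and an explicit integer program divides the neurons among them (Theorem 3).
3. The width threshold must depend on the data.
   - At arbitrarily large fixed widths, the description fails on an open set of data (Proposition 1).
4. Vector outputs create many bad minima.
   - For $r\ge2$ there are at least $c\prod_l n_l^{r-1}$ inequivalent ones, even when $D=1$ (Theorem 4).

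**Organization.** Section 2 reviews earlier work. Section 3 treats one hidden layer, and Section 4 treats any depth. Section 5 draws consequences, and Section 6 states what remains open. Complete proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The data have finite second moments, $A=\mathbb E[xx^T]$ and $B=\mathbb E[yx^T]$. We assume $A\succ0$, since otherwise one can restrict $x$ to the range of $A$. Layer-dependent decays $\gamma_l$ reduce to (1) by rescaling the layers, with $\gamma$ their geometric mean. We put $t_l=\sigma_l^2/n_l$. The loss (1) with every $\Xi_l=I$ is denoted $\mathcal L^0$, so $\mathcal L\ge\mathcal L^0$. A *neuron* is the pair of incoming and outgoing weight vectors of a hidden unit. A *bad minimum* is a local minimum that is not global.

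## 2 Related Works

With both regularizers present, the exact results we know concern scalar labels. They are the theorem of Ziyin, Li and Meng (2022) and the effective loss of Chakravarty et al. (2026), which also allows other powers of the weight norms.

Vector outputs have been studied with one regularizer at a time. Weight decay alone induces a Schatten penalty (Shang et al., 2020; Dai et al., 2021). Its landscape is analyzed by Chen et al. (2025) for matrix factorization and by Ladewig et al. (2026) for aligned covariances. For dropout alone, Mianjy et al. (2018) solve the case of one hidden layer. Mianjy and Arora (2019) bound the deep regularizer by a squared nuclear norm, and find the optima under a gap condition that makes the predictor rank one.

Zhang and Xu (2022) and Ziyin (2023) study the tendency of dropout and of weight decay, respectively, to merge neurons. Here we determine how many distinct neurons remain at the optimum, and which ones.

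We borrow three ideas. The inequality in Lemma 1 and its equality case are the argument of Fuchs and Caves (1995) for the measurement that attains quantum fidelity. Producing critical points by duplicating neurons goes back to Fukumizu and Amari (2000). Splitting a Hessian by permutation symmetry follows Arjevani and Field (2020).

## 3 Two-layer Net with Vector Outputs

We first recall a standard fact, valid at any depth (Shang et al., 2020; Dai et al., 2021). Write the thin singular value decomposition of $M=W_L\cdots W_1$ as $U\Sigma^LV^T$, where $\Sigma$ is $r\times r$ and $r=\operatorname{rank}M$. Then $\sum_l\|W_l\|^2\ge L\operatorname{tr}\Sigma^2$. Equality holds exactly for the balanced factorizations

$$
W_l=Q_l\Sigma Q_{l-1}^T,\qquad Q_0=V,\quad Q_L=U,\quad Q_l^TQ_l=I_r. \tag{2}
$$

The noiseless problem is therefore the minimization of

$$
\Phi(M)=\mathbb E\|Mx-y\|^2+L\gamma\operatorname{tr}\Sigma^2 .
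$$

### 3.1 Main Result

Weight decay leaves the matrices $Q_l$ in (2) free. The following lemma governs how the noise selects them.

**Lemma 1.** *Let $C,P\succ0$ be $r\times r$ matrices, and let*
$$T=C^{-1/2}(C^{1/2}PC^{1/2})^{1/2}C^{-1/2}$$
*be the positive definite solution of $TCT=P$. Put $F=\operatorname{tr}(CT)$ and*
$$
\omega(q)=(q^TCq)(q^TPq),\qquad \Psi(q)=\omega(q)-2F\,q^TCTq+F^2 .
$$

1. *$\Psi\ge0$. Its zeros are the eigenvectors $q$ of $T$ with $q^TCTq=F$.*
2. *If a probability measure $\mu$ satisfies $\int qq^Td\mu=I$, then $\int\omega\,d\mu=F^2+\int\Psi\,d\mu$.*
3. *Suppose $T$ has simple eigenvalues, with unit eigenvectors $\theta_i$. Then the zeros of $\Psi$ are $\pm\theta_i/\sqrt{p_i}$, where the numbers $p_i=\theta_i^TCT\theta_i/F$ are positive and sum to $1$. The Hessian of $\Psi$ is positive definite at each zero.*

In hidden layer $l$ we apply the lemma to

$$
C_l=\Sigma^lV^TAV\Sigma^l,\qquad P_l=\Sigma^{2(L-l)}, \tag{3}
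$$

and call the resulting objects $T_l,\omega_l,\Psi_l$. The eigenvalues of $C_lP_l$ are the nonzero eigenvalues of $MAM^T$, so $F=\|MA^{1/2}\|_*$ in every layer.

**Theorem 1.** *Let $D=1$, $n=n_1$, $t=t_1$ and $\Phi_t(M)=\Phi(M)+t\|MA^{1/2}\|_*^2$. A network with product $M\neq0$ satisfies $\mathcal L(W)\ge\Phi_t(M)$. Equality holds if and only if the network has the form (2) and $\Psi_1(\sqrt n\,q_j)=0$ for every row $q_j$ of $Q_1$.*

*If $A=I$, then at every width the global minima are exactly the networks (2) in which $Q_1\Sigma^2Q_1^T$ has constant diagonal and $M$ minimizes $\Phi_t$ subject to $\operatorname{rank}M\le n$. Such an $M$ is obtained by keeping the top $n$ singular triples of $B$ and replacing their singular values $\lambda_i$ by the solution of $s_i=(\lambda_i-\gamma-t\sum_js_j)_+$.*

The second part adds weight decay to the equalization argument of Mianjy et al. (2018).

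### 3.2 An Obstruction at Fixed Width

The scalar theorem suggests that $r$ kinds of neurons should always suffice. They do not.

**Proposition 1.** *Let $D=1$ and $d=m=r\ge2$. Fix $\gamma,\sigma_1>0$ and a width $n>r$ that is not a multiple of $r$. On a nonempty open set of pairs $(A,B)$, every global minimum has more than $r$ neurons that are distinct up to sign.*

A theorem with $r$ groups must therefore fix the data before taking the width large.

## 4 Exact Solution at Arbitrary Depth

### 4.1 General Solution

Let $M_0=U\Sigma^LV^T$ minimize $\Phi$. From now on, $r,U,\Sigma,V$ and the matrices (3) refer to $M_0$. Stationarity of $\mathcal L^0$ in $W_1$ and $W_L$ at the network (2) gives

$$
B-M_0A=\gamma U\Sigma^{2-L}V^T+B_\perp,\qquad U^TB_\perp=0,\quad B_\perp V=0. \tag{4}
$$

**Definition 1.** The pair $(A,B)$ is *regular* if:

- (R1) the minimizer $M_0$ is unique, and $\Phi(M)\ge\Phi(M_0)+c\|M-M_0\|^2$ near $M_0$ for some $c>0$;
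- (R2) each of $T_1,\dots,T_D$ has simple eigenvalues;
- (R3) when $D=1$, $\|B_\perp\|_{\rm op}<\gamma$.

**Proposition 2.** *For all $d,m,D$ and $\gamma$, Lebesgue-almost every pair $(A,B)$ is regular.*

If $r=0$, then (R1) and $\mathcal L\ge\mathcal L^0$ show that $W=0$ is the only global minimum. We assume $r\ge1$ from here on.

**Expansions.** Partition layer $l$ into $r$ nonempty groups of sizes $n_{l,i}$, with *proportions* $p_{l,i}=n_{l,i}/n_l$. Let $\mathbf e_{l,i}\in\mathbb R^{n_l}$ have entries $\pm n_{l,i}^{-1/2}$ on group $i$, with arbitrary signs, and zeros elsewhere. Put $E_l=[\mathbf e_{l,1},\dots,\mathbf e_{l,r}]$, $E_0=I$ and $E_L=I$.

A *core* is a network $K=(K_1,\dots,K_L)$ whose hidden widths all equal $r$. Its *expansion* is $W_l=E_lK_lE_{l-1}^T$. The matrix $E_l^T\Xi_lE_l$ is diagonal, and its entries are the group averages of the noise. Hence the loss of an expansion equals the loss of its core with noise variance $t_l/p_{l,i}$ at unit $i$ of layer $l$. Denote this loss by $\mathcal L_{\rm core}(K;t,p)$. It is a polynomial in $K$ and the ratios $t_l/p_{l,i}$.

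Let $\Theta_l=[\theta_{l,1},\dots,\theta_{l,r}]$ be an orthonormal eigenbasis of $T_l$, and put $\Theta_0=V^T$ and $\Theta_L=U^T$. Define

$$
K_l^0=\Theta_l^T\Sigma\,\Theta_{l-1},\qquad p^0_{l,i}=\frac{\theta_{l,i}^TC_lT_l\theta_{l,i}}{\|M_0A^{1/2}\|_*}. \tag{5}
$$

We measure width by

$$\nu=\min_l\frac{n_l}{1+\sigma_l^2}.$$

For dropout, this is the smallest expected number of retained neurons in a layer.

**Lemma 2.** *For regular data there are a ball $\mathcal U$ centered at $K^0$, a number $\delta>0$, and a real-analytic map $K^*(t,p)$ on $\{\|t\|_\infty<\delta,\ \|p-p^0\|_\infty<\delta\}$ with $K^*(0,p^0)=K^0$, such that the following holds. When all $t_l>0$, $K^*(t,p)$ is the only critical point of $\mathcal L_{\rm core}(\cdot\,;t,p)$ in $\mathcal U$, and the Hessian there is positive definite.*

**Lemma 3.** *Fix regular data. Take a sequence of widths and noise levels with $\nu\to\infty$, and a global minimum of (1) for each. Along a subsequence, these minima are expansions whose cores tend to $K^0$ and whose proportions tend to $p^0$.*

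*Proof Sketch.* All neurons of a layer are critical points of one quartic potential. We can replace one neuron and repair the product by a slight deformation of the others. This shows that every neuron nearly minimizes the potential. After rescaling, the potential converges to $\Psi_l$ up to a constant. It is strictly convex near each minimizer, so nearby neurons coincide. $\square$

The two lemmas give our main theorem.

**Theorem 2.** *Let $(A,B)$ be regular. There is $N=N(A,B,\gamma,D)$ such that, for all widths and noise levels with $\nu\ge N$, the global minima of (1) are exactly the networks*

$$
W_l=E_l\,K_l^*(t,p)\,E_{l-1}^T,\qquad l=1,\dots,L, \tag{6}
$$

*whose proportions $p$ minimize $\mathcal L_{\rm core}(K^*(t,p);t,p)$ subject to $n_lp_{l,i}\in\mathbb N$, $\sum_ip_{l,i}=1$ and $\|p-p^0\|_\infty<\delta$. The signs and the placement of the groups are arbitrary. As $\nu\to\infty$, the optimal cores and proportions converge to (5).*

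The widths need not be comparable to each other, and the noise variances need not be bounded. For $r=1$, the matrix $E_l$ is the normalized sign vector of the scalar solution.

### 4.2 When Is There a Closed Form?

Call the data *commuting* if the matrices $BA^kB^T$, $k\ge0$, commute with one another. This includes all scalar-label data, all whitened data and all data with aligned covariances. Let $u_1,\dots,u_m$ be a common orthonormal eigenbasis, and put $b_i=B^Tu_i$. Define

$$
g_i(\beta;\rho)=D\gamma\beta^2-\beta^{2D}\,b_i^T(\rho\beta^{2D}A+\gamma I)^{-1}b_i .
$$

Regularity can now be checked through two scalar conditions.

- (a) Each $g_i(\cdot\,;1)$ has a unique minimizer $\beta_i^0$ on $[0,\infty)$, and $g_i''(\beta^0_i;1)>0$. We order the indices so that $\beta_i^0>0$ exactly for $i\le r$.
- (b) For each $l\le D$, the numbers $(\beta_i^0)^{L-2l}/\sqrt{a_i}$, $i\le r$, are distinct. Here $a_i=v_i^TAv_i$, and $v_i$ is the unit vector along $((\beta_i^0)^{2D}A+\gamma I)^{-1}b_i$.

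**Theorem 3.** *Commuting data that satisfy (a) and (b) are regular. For $\nu\ge N$, the global minima of (1) are exactly*

$$
\begin{cases}
W_L=\sum_{i\le r}\beta_i\,u_i\mathbf e_{D,i}^T,\\[2pt]
W_l=\sum_{i\le r}\beta_i\,\mathbf e_{l,i}\mathbf e_{l-1,i}^T\qquad(2\le l\le D),\\[2pt]
W_1=\sum_{i\le r}\beta_i^D\,\mathbf e_{1,i}\,b_i^T\big(\rho_i\beta_i^{2D}A+\gamma I\big)^{-1},
\end{cases}
\qquad \rho_i=\prod_{l=1}^D\Big(1+\frac{\sigma_l^2}{n_{l,i}}\Big), \tag{7}
$$

*where the scalars $\beta_i\ge0$ and the positive integers $n_{l,i}$ jointly minimize $\sum_{i\le r}g_i(\beta_i;\rho_i)$ subject to $\sum_in_{l,i}=n_l$. In every layer, the limiting proportion of group $i$ is proportional to $(\beta_i^0)^L\sqrt{a_i}$.*

*In particular, let $A=I$, let $D$ be even, and put $\lambda_c=D\gamma^{\frac{D+1}{2D}}(D-1)^{-\frac{D-1}{2D}}$. Then (a) and (b) hold if no singular value of $B$ equals $\lambda_c$ and those above $\lambda_c$ are distinct.*

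For $m=1$, (7) is the formula of Ziyin, Li and Meng, whose theorem needs no width threshold in that case.

## 5 Implications

**The two regularizers jointly select a basis.** With weight decay alone, a hidden layer can be rotated freely. With noise alone, each neuron can be rescaled freely. With both, Theorem 2 leaves finitely many global minima. For commuting data, each neuron serves one output direction, and the weights between different subnetworks are exactly zero. In the limit, a direction receives neurons in proportion to the root mean square of its prediction. If $V^TAV$ is not diagonal, neither is $T_l$, and some neurons mix singular directions.

**Width multiplies the bad minima.** In the scalar theory, the origin can be a bad minimum only when $D\ge2$. Vector outputs bring a different kind of bad minimum, in which the neurons are divided wrongly among the groups.

**Theorem 4.** *Let $(A,B)$ be regular with $r\ge2$, and let $D\ge1$. There are $c,N'>0$ such that, whenever $\nu\ge N'$, the loss (1) has at least $c\prod_{l=1}^Dn_l^{r-1}$ bad minima with positive definite Hessian. No two of them are related by permutations and sign changes of neurons.*

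In contrast, a sufficiently wide two-layer linear network with weight decay and no noise has no bad minimum (Haeffele and Vidal, 2019). Theorem 4 holds for arbitrarily small positive noise.

## 6 Conclusion

For almost all data and all sufficiently large widths, the exact solution of Ziyin, Li and Meng extends to vector labels, with $r$ groups of neurons per layer in place of one. Three limitations remain.

- The threshold $N$ comes from a compactness argument and is not explicit.
- For noncommuting data, the solution is expressed through the noiseless optimum $M_0$ and an implicitly defined analytic function.
- The excluded null set contains natural examples. For whitened inputs and odd $D$, the middle layer has $T_l=I$, so (R2) fails when $r\ge2$. Theorem 1 settles this case for $D=1$. We have not settled it for odd $D\ge3$.

## A Proofs

### A.1 Proof of Lemma 1

Since $P=TCT$, Lagrange's identity gives

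$$
\Psi(q)=\|C^{1/2}q\wedge C^{1/2}Tq\|^2+(q^TCTq-F)^2 .
$$

This proves part 1 and the list of zeros in part 3. Part 2 follows by integrating the definition of $\Psi$.

Let $q$ be a zero with $Tq=\tau q$. A null vector $a$ of the Hessian must annihilate the derivatives of both squared expressions. The first gives $q\wedge(T-\tau I)a=0$. As $(T-\tau I)a\perp q$ and $\tau$ is simple, $a=sq$ for a scalar $s$. The second then gives $2sF=0$, so $a=0$. $\square$

### A.2 Proof of Theorem 1

Let $M_j$ be the product of column $j$ of $W_2$ and row $j$ of $W_1$. Each $M_j$ has rank at most one, so

$$
\mathcal L-\mathcal L^0=\sigma_1^2\sum_j\|M_jA^{1/2}\|_*^2\ge t\Big(\sum_j\|M_jA^{1/2}\|_*\Big)^2\ge t\|MA^{1/2}\|_*^2 .
$$

Also $\mathcal L^0\ge\Phi(M)$, with equality exactly for (2). For such a network, Lemma 1 gives

$$
\mathcal L-\mathcal L^0=\sigma_1^2\sum_j\omega_1(q_j)=tF^2+\frac tn\sum_j\Psi_1(\sqrt n\,q_j).
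$$

This proves the first part.

If $A=I$, then $T_1=I$, and the equality condition says that $Q_1\Sigma^2Q_1^T$ has constant diagonal. By the Schur–Horn theorem, such a $Q_1$ exists whenever $n\geq r$. The bound is therefore attained for every product that the network can represent.

Von Neumann's trace inequality, with its equality case, aligns the minimizers of $\Phi_t$ with the top singular vectors of $B$. It remains to minimize the strictly convex function $\sum_i[s_i^2-2(\lambda_i-\gamma)s_i]+t(\sum_is_i)^2$ over $s\ge0$. Its optimality conditions are the stated equations. $\square$

### A.3 Proof of Proposition 1

Take $A=I$ and $B=2\gamma I$. By Theorem 1, at any global minimum $\Sigma$ is a positive multiple of $I_r$, and every row of $Q_1$ has squared norm $r/n$.

Suppose these rows take at most $r$ values $v_i$ up to sign, with multiplicities $k_i$. Then $\sum_ik_iv_iv_i^T=I_r$ forces the vectors $\sqrt{k_i}\,v_i$ to be an orthonormal basis. Thus $k_i=n/r$, which is impossible.

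The networks with at most $r$ neurons up to sign form a closed set. As $(A,B)\to(I,2\gamma I)$, the global minima stay bounded, and their limit points are global minima of the limiting problem. The conclusion therefore holds on a neighborhood. $\square$

### A.4 Proof of Proposition 2

*Condition (R1).* We use a standard perturbation argument. Fix $A$. The function $\phi(B)=\min_M\Phi(M)-\mathbb E\|y\|^2$ is finite and concave, being a minimum of affine functions of $B$. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every $B$.

At such a point, every minimizer $M_0$ satisfies $-2M_0=\nabla\phi(B)$, so the minimizer is unique. For some $\kappa>0$, all small $\Delta$ and all $M$,

$$
\Phi(M)-2\langle\Delta,M\rangle\ \ge\ \phi(B+\Delta)+\mathbb E\|y\|^2\ \ge\ \Phi(M_0)-2\langle\Delta,M_0\rangle-\kappa\|\Delta\|^2 .
$$

The choice $\Delta=(M-M_0)/\kappa$ gives (R1). The set where (R1) fails is semialgebraic, hence measurable, so it is null by Fubini's theorem.

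*Conditions (R2) and (R3).* Fix $r$. Consider the triples $(A,M,B_\perp)$ with $\operatorname{rank}M=r$, $M^TB_\perp=0$ and $B_\perp M^T=0$. They form a semialgebraic set of dimension $d(d+1)/2+md$. Equation (4) defines a semialgebraic map from this set to pairs $(A,B)$. Such maps do not increase dimension, so it suffices to show that the offending triples have smaller dimension.

For fixed $M$, the linear map $A\mapsto C_l$ is onto the symmetric matrices. The map $C_l\mapsto T_l$ is a semialgebraic bijection of the positive definite cone, with inverse $T\mapsto T^{-1}P_lT^{-1}$. A repeated eigenvalue of $T_l$ is therefore a condition of positive codimension.

If $D=1$, then $\Phi$ is convex, and the subdifferential of the nuclear norm gives $\|B_\perp\|_{\rm op}\le\gamma$ at its minimizer. Equality is again a condition of positive codimension. $\square$

### A.5 Proof of Lemma 2

At $t=0$, the core loss is invariant under rotations $K_l\mapsto\Omega_lK_l\Omega_{l-1}^T$, where $\Omega_0=I$ and $\Omega_L=I$. It is minimized at $K^0$. The action is free at $K^0$, because every $K_l^0$ has rank $r$.

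*The Hessian at $t=0$ degenerates only along this orbit.* Let $\dot K$ be a null vector of the Hessian at $K^0$. By (R1), the induced variation of the product is zero.

Since $K_L^0\cdots K_2^0$ has full column rank, $\dot K_1=X_1K_1^0$ for some $X_1$. The middle matrices are invertible, so we can define $X_2,\dots,X_D$ successively by

$$\dot K_l=X_lK_l^0-K_l^0X_{l-1}.$$

Since the variation of the product vanishes, this formula also holds for $l=L$, with $X_L=0$. Put $X_0=0$.

The antisymmetric parts of the $X_l$ give a vector tangent to the orbit, which is itself null. Subtracting it, we may assume that all $X_l$ are symmetric. Along the curve $e^{sX_l}K_l^0e^{-sX_{l-1}}$, the product is constant and the second derivative of the loss at $s=0$ is $4\gamma\|\dot K\|^2$. Since $K^0$ is critical, this equals the Hessian evaluated on $\dot K$. Hence $\dot K=0$.

*The implicit function argument.* Parametrize a neighborhood of $K^0$ by $K_l=\Omega_l(K^0+\xi)_l\Omega_{l-1}^T$, with $\xi$ normal to the orbit. Expanding the expectation over the noise gives

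$$
\mathcal L_{\rm core}=\sum_{S\subseteq\{1,\dots,D\}}\Big(\prod_{l\in S}t_l\Big)\,\mathcal N_S\big(\xi,(\Omega_l)_{l\in S},p\big),
$$

with analytic coefficients. The term indexed by $S$ contains noise only from the layers in $S$, so the other rotations cancel. We have just shown that $\partial_\xi^2\mathcal N_\emptyset(0)\succ0$.

Let $\tilde\theta_i$ be the rows of $\Omega_l\Theta_l^T$. By Lemma 1,

$$
\mathcal N_{\{l\}}(0,\Omega_l,p^0)=\sum_i\frac{\omega_l(\tilde\theta_i)}{p^0_{l,i}}=F^2+\sum_ip^0_{l,i}\,\Psi_l\Big(\tilde\theta_i\big/\sqrt{p^0_{l,i}}\Big),
$$

and this function has a nondegenerate minimum at $\Omega_l=I$.

For positive $t$, the critical point equations are equivalent to

$$\partial_\xi\mathcal L_{\rm core}=0,\qquad t_l^{-1}\partial_{\Omega_l}\mathcal L_{\rm core}=0\quad(1\le l\le D).$$

These equations extend analytically to all small $t$. At $(K,t,p)=(K^0,0,p^0)$ they are satisfied, and their Jacobian in $(\xi,\Omega)$ is block triangular with positive definite diagonal blocks. The analytic implicit function theorem gives $K^*$ and its local uniqueness.

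Finally, multiply the $\Omega_l$ rows and columns of the Hessian by $t_l^{-1/2}$. As $(t,p)\to(0,p^0)$, the diagonal blocks tend to the positive definite blocks above. The other blocks are $O(\|t\|_\infty^{1/2})$. The Hessian is therefore positive definite for small $\delta$. $\square$

### A.6 Proof of Lemma 3

We pass to subsequences freely. All constants and all $o(1)$ terms are uniform over neurons, and constants do not depend on the widths or noise levels. The letter $c$ denotes a positive constant.

Since $\nu\to\infty$, we have $n_l\to\infty$ and $t_l\to0$. An expansion of $K^0$ with nearly equal groups has loss $\Phi(M_0)+o(1)$. Hence the global minima satisfy $\mathcal L(W)\to\Phi(M_0)$, and $\mathcal L(W)-\mathcal L^0(W)\to0$.

Steps 1–4 use only that the networks $W$ are critical points with $\mathcal L(W)\to\Phi(M_0)$.

**Step 1: the weights are nearly balanced.** For $1\le l\le D$, let $\Pi_l$ be the orthogonal projection onto a $d$-dimensional subspace containing the range of $W_l\cdots W_1$. Put $\Pi_0=I$ and $\Pi_L=I$. The network $\tilde W_l=\Pi_lW_l\Pi_{l-1}$ has the same product as $W$, and

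$$
\mathcal L^0(W)=\mathcal L^0(\tilde W)+\gamma\sum_l\|W_l-\tilde W_l\|^2 .
$$

Thus $W-\tilde W\to0$. In orthonormal bases of these subspaces, $\tilde W$ is a bounded sequence of networks of width $d$. Any limit has noiseless loss $\Phi(M_0)$, so it has product $M_0$ and the form (2). There are therefore matrices $Q_l$ with orthonormal columns, with $Q_0=V$ and $Q_L=U$, such that

$$
\|W_l-Q_l\Sigma Q_{l-1}^T\|\to0. \tag{8}
$$

**Step 2: a common potential for the neurons.** Fix a hidden layer $l$, and drop this index from $n,\sigma,t,\omega,\Psi,C,T$. Let

$$h=\Xi_{l-1}W_{l-1}\cdots\Xi_1W_1x,\qquad Y=W_L\Xi_D\cdots W_{l+2}\Xi_{l+1},$$

where $h=x$ if $l=1$, and $Y=I$ if $l=D$. Put

$$
Z=W_{l+1}W_l,\quad \hat C=\mathbb E[hh^T],\quad \hat P=\mathbb E[Y^TY],\quad R=\mathbb E[Y^T(y-YZh)h^T].
$$

Write neuron $j$ as $z_j=(z_j^-,z_j^+)$, where $z_j^-$ is row $j$ of $W_l$ and $z_j^+$ is column $j$ of $W_{l+1}$. Define

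$$
H=\begin{pmatrix}\gamma I&-R^T\\-R&\gamma I\end{pmatrix},\qquad
\hat\omega(z)=\langle z^-,\hat Cz^-\rangle\langle z^+,\hat Pz^+\rangle,\qquad
\psi(z)=z^THz+\sigma^2\hat\omega(z).
$$

As a function of these neurons, the loss is $\mathbb E\|YZh-y\|^2+\sum_j[\sigma^2\hat\omega(z_j)+\gamma\|z_j\|^2]$ plus a constant. Replacing them by any neurons $z_j'$, with product $Z'$, therefore changes the loss by exactly

$$
\|\hat P^{1/2}(Z'-Z)\hat C^{1/2}\|^2+\sum_j\big[\psi(z_j')-\psi(z_j)\big]. \tag{9}
$$

In particular, $\nabla\psi(z_j)=0$ for every $j$.

Pair this equation with $(z_j^-,0)$ and with $(0,z_j^+)$. The Cauchy–Schwarz inequality and the independence of $Y$ and $h$ give

$$
\gamma\|z_j^\pm\|^2+\sigma^2\hat\omega(z_j)=\langle z_j^+,Rz_j^-\rangle\le\sqrt{\mathcal L(W)\,\hat\omega(z_j)} .
$$

It follows that $\sigma^2\|z_j^\pm\|^2\le\mathcal L(W)/(4\gamma)$.

The matrix $\hat C$ of the next layer is $W_l\hat CW_l^T+\sigma^2\operatorname{diag}\langle z_j^-,\hat Cz_j^-\rangle$. The matrix $\hat P$ of the previous layer is $W_{l+1}^T\hat PW_{l+1}+\sigma^2\operatorname{diag}\langle z_j^+,\hat Pz_j^+\rangle$. By induction, $\hat C$ and $\hat P$ have bounded operator norms in every layer.

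Let $\bar C\preceq\hat C$ and $\bar P\preceq\hat P$ be the same matrices computed without noise. Then

$$
\begin{aligned}
\mathcal L-\mathcal L^0&\ge\operatorname{tr}(\hat PZ\hat CZ^T)-\operatorname{tr}(\bar PZ\bar CZ^T)\\
&\ge\|W_L\cdots W_l(\hat C-\bar C)^{1/2}\|^2+\|(\hat P-\bar P)^{1/2}W_{l+1}\cdots W_1A^{1/2}\|^2 .
\end{aligned}
$$

The left side tends to zero. With (8) and the operator norm bounds, this gives

$$
(\hat C-\bar C)Q_{l-1}\to0,\qquad(\hat P-\bar P)Q_{l+1}\to0. \tag{10}
$$

Hence $\hat PZ\hat C-\bar PZ\bar C\to0$, and

$$R=(W_L\cdots W_{l+2})^T(B-M_0A)(W_{l-1}\cdots W_1)^T+o(1).$$

By (4) and (8), $R=\gamma Q_{l+1}Q_{l-1}^T+o(1)$ when $D\ge2$, because at least one outer factor removes $B_\perp$. When $D=1$, $R=\gamma UV^T+B_\perp+o(1)$.

**Step 3: reduction to $r$ dimensions.** By Weyl's inequality and (R3), $H$ has $r$ eigenvalues that tend to $0$, and all its other eigenvalues are at least $c$. Let $\mathcal S$ be the span of the eigenvectors for the first $r$, and put $\eta=\|H|_{\mathcal S}\|_{\rm op}\to0$.

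Define $J^0q=(Q_{l-1}\Sigma q,\,Q_{l+1}\Sigma q)$ for $q\in\mathbb R^r$. Let $J$ be $J^0$ followed by orthogonal projection onto $\mathcal S$. Since $HJ^0\to0$, we have $J-J^0\to0$. Thus $J:\mathbb R^r\to\mathcal S$ and its inverse are bounded. By (3), (8) and (10), the polynomial $\hat\omega(Jq)$ converges coefficientwise to $\omega(q)$.

Write $z_j=Jq_j+w_j$ with $w_j\perp\mathcal S$. By (8), the matrix with rows $q_j^T$ differs from $Q_l$ by $o(1)$ in Frobenius norm. Hence

$$\Gamma:=\sum_jq_jq_j^T\to I.$$

The equation $\langle z_j,\nabla\psi(z_j)\rangle=0$ gives

$$
z_j^THz_j=-2\sigma^2\hat\omega(z_j),\qquad\psi(z_j)=-\sigma^2\hat\omega(z_j). \tag{11}
$$

Therefore $c\|w_j\|^2+2\sigma^2\hat\omega(z_j)\le\eta\|Jq_j\|^2$. This gives first $\|w_j\|\le o(1)\|q_j\|$, and then $\hat\omega(z_j)\ge c\|q_j\|^4$. Projecting $\nabla\psi(z_j)=0$ onto $\mathcal S^\perp$ also gives $\|w_j\|=O(\sigma^2\|q_j\|^3)$. Together,

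$$
\sigma^2\|q_j\|^2=O(\eta),\qquad\|w_j\|=O(\eta\|q_j\|). \tag{12}
$$

**Step 4: a criterion for local convexity.** Put

$$\Lambda=-t^{-1}J^THJ,\qquad\Lambda^0=F(CT+TC),$$

so that $\Psi(\zeta)=\omega(\zeta)-\zeta^T\Lambda^0\zeta+F^2$. We claim the following.

> If $\Lambda\to\Lambda^0$, there is a fixed $\varepsilon>0$ such that, eventually, $\nabla^2\psi\succ0$ on the ball of radius $\varepsilon/\sqrt n$ about $J\zeta^0/\sqrt n$, for each zero $\zeta^0$ of $\Psi$.

Indeed, $\nabla^2\psi(z)=2H+t\nabla^2\hat\omega(\sqrt n z)$. By Step 2, the derivatives of $\hat\omega$ are uniformly bounded on bounded sets. For $z$ in the ball and $w\perp\mathcal S$, the Hessian evaluated on $Ja+w$ is at least

$$
t\Big(a^T\nabla^2\Psi(\zeta^0)a-\big(O(\varepsilon)+o(1)\big)\|a\|^2\Big)-O(t)\|a\|\|w\|+\big(c-O(t)\big)\|w\|^2 .
$$

By Lemma 1, this quadratic form is positive definite when $\varepsilon$ and $t$ are small.

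**Step 5: exchanging one neuron.** We now use global optimality. Suppose that $q_k$ and a vector $q\in\mathbb R^r$ both have norm $O(n^{-1/2})$. Define $X$ by

$$
I+X=(\Gamma-qq^T)^{1/2}(\Gamma-q_kq_k^T)^{-1/2},
$$

so that $X=O(1/n)$. Set $z_k'=Jq$, and $z_j'=z_j+JXq_j$ for $j\ne k$. This replacement preserves $\Gamma$.

The matrix $Z$ is a block of $\sum_jz_jz_j^T$, so only terms containing some $w_j$ contribute to $Z'-Z$. By (12), $\|Z'-Z\|=O(\eta/n)$. For $j\ne k$, Taylor's theorem at the critical point $z_j$ gives

$$
\psi(z_j')-\psi(z_j)=O\big((\eta+\sigma^2\|q_j\|^2)\|Xq_j\|^2\big)=O(\eta\|q_j\|^2/n^2).
$$

Since (9) is nonnegative and $\sum_j\|q_j\|^2$ is bounded, we obtain

$$
\psi(z_k)\le\psi(Jq)+O(\eta/n^2). \tag{13}
$$

We first use (13) to bound $\eta$. By (11), $\operatorname{tr}(HJ\Gamma J^T)\le\sum_jz_j^THz_j\le0$. The eigenvalues of $J\Gamma J^T$ on $\mathcal S$ lie between two positive constants. Hence the smallest eigenvalue of $H$ is at most $-c\eta$.

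Choose $q$ with $\|q\|^2=1/n$ such that $Jq$ is an eigenvector for this eigenvalue. Choose $k$ with $\|q_k\|^2\le2r/n$. Then (11) and (13) give

$$
-O(\sigma^2/n^2)\le-c\eta/n+O(\sigma^2/n^2)+O(\eta/n^2).
$$

Thus $\eta=O(t)$. Consequently $\Lambda$ is bounded. By (12), the vectors $\zeta_j:=\sqrt n\,q_j$ are uniformly bounded, and $\sqrt n\|w_j\|=O(t)$. In particular, (13) applies to every $k$.

**Step 6: identifying the neurons.** Pass to a subsequence on which $\Lambda\to\Lambda^\infty$ and the empirical measure of the $\zeta_j$ converges weakly to a measure $\mu$. Then $\int\zeta\zeta^Td\mu=I$. Define the coercive polynomial

$$\Psi^\infty(\zeta)=\omega(\zeta)-\zeta^T\Lambda^\infty\zeta+F^2.$$

The estimates above give

$$
\frac nt\psi(J\zeta/\sqrt n)=\Psi^\infty(\zeta)-F^2+o(1),\qquad\frac nt\psi(z_j)=\Psi^\infty(\zeta_j)-F^2+o(1),
$$

where $\zeta$ is fixed in the first equation. Apply (13) with $\sqrt n\,q$ a minimizer of $\Psi^\infty$. We get

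$$
\max_j\Psi^\infty(\zeta_j)\to\min\Psi^\infty. \tag{14}
$$

Thus $\mu$ is supported on minimizers of $\Psi^\infty$.

Let $\zeta_i^0=\theta_{l,i}/\sqrt{p^0_{l,i}}$, and let $\mu^0$ put mass $p_{l,i}^0$ at $\zeta_i^0$. Then $\int\Psi^\infty d\mu\le\int\Psi^\infty d\mu^0$. Both measures have second moment $I$, and $\Psi-\Psi^\infty$ is a quadratic form. Hence $\int\Psi\,d\mu\le\int\Psi\,d\mu^0=0$.

By Lemma 1, $\mu$ is supported on the points $\pm\zeta_i^0$. Its second moment forces mass $p^0_{l,i}$ on the $i$th pair. Each $\zeta_i^0$ is therefore critical for both of the even functions $\Psi$ and $\Psi^\infty$. These vectors span $\mathbb R^r$, so $\Lambda^\infty=\Lambda^0$.

Now (14) shows that every $\zeta_j$ lies within $o(1)$ of some $\pm\zeta_i^0$. This assigns a group and a sign to each neuron, and so defines $E_l$. The proportions tend to $p_{l,i}^0$, and $\|Q_l-E_l\Theta_l^T\|\to0$.

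After correcting the signs, the neurons of one group are critical points of the even function $\psi$ inside one ball from Step 4. Strict convexity makes them equal. Thus $W_l=E_lE_l^TW_l$ and $W_{l+1}=W_{l+1}E_lE_l^T$.

Applying this to every layer shows that $W$ is the expansion of $K_l=E_l^TW_lE_{l-1}$. By (8), $K_l\to\Theta_l^T\Sigma\Theta_{l-1}=K^0_l$. $\square$

### A.7 Proof of Theorem 2

Global minima exist because $\mathcal L$ is continuous and coercive. Fix neighborhoods of $K^0$ and $p^0$. For all sufficiently large $\nu$, every global minimum is an expansion with core and proportions in these neighborhoods. Otherwise a sequence of exceptions would contradict Lemma 3. This proves the convergence statement.

Take the neighborhoods from Lemma 2, and note that $t_l\le1/\nu$. The core of a global minimum is critical for $\mathcal L_{\rm core}$, so it equals $K^*(t,p)$. The family (6), with all admissible $p$, therefore contains every global minimum. A member of this family is a global minimum exactly when its loss is smallest within the family. $\square$

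### A.8 Proof of Theorem 3

We have $b_i^TA^kb_j=0$ for $i\ne j$ and all $k$. The $A$-invariant spaces $\mathcal K_i=\operatorname{span}\{A^kb_i:k\ge0\}$ are therefore mutually orthogonal.

*Chains.* Consider a core made of $r$ disconnected chains. Chain $i$ has first row $w_i$, nonnegative scalar weights $k_{2,i},\dots,k_{L,i}$ with product $\pi_i$, and output direction $u_i$. The $u_i$ are orthogonal, so the loss is

$$
\mathbb E\|y\|^2+\sum_{i\le r}\Big[\rho_i\pi_i^2\,w_i^TAw_i-2\pi_i\,b_i^Tw_i+\gamma\|w_i\|^2+\gamma\sum_{l\ge2}k_{l,i}^2\Big]. \tag{15}
$$

Fix $\pi_i=\beta_i^D$. By the AM–GM inequality and ridge regression, (15) is uniquely minimized by the weights in (7). The minimum is $\mathbb E\|y\|^2+\sum_{i\leq r}g_i(\beta_i;\rho_i)$.

*Regularity.* Put

$$G(\beta)=\beta^{2D}(\beta^{2D}A+\gamma I)^{-1},\qquad M_0=\sum_iu_ib_i^TG(\beta_i^0),\qquad \Phi_0=\mathbb E\|y\|^2+\sum_ig_i(\beta_i^0;1).$$

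The noiseless chains with $\beta_i=\beta_i^0$ have product $M_0$ and loss $\Phi_0$. Thus $\Phi(M_0)\le\Phi_0$.

For an arbitrary $M$, take an orthonormal basis $\tilde u_1,\dots,\tilde u_m$ of left singular vectors. Put $\tilde m_j=M^T\tilde u_j$, $\tilde\beta_j=\|\tilde m_j\|^{1/L}$ and $\alpha_{ij}=u_i^T\tilde u_j$. When $\tilde m_j\ne0$,

$$L\gamma\tilde\beta_j^2=D\gamma\tilde\beta_j^2+\gamma\tilde\beta_j^{-2D}\|\tilde m_j\|^2.$$

Complete the square in each nonzero $\tilde m_j$, and use $b_i^TG(\beta)b_k=0$ for $i\ne k$. This gives

$$
\Phi(M)\ge\mathbb E\|y\|^2+\sum_{i,j}\alpha_{ij}^2\,g_i(\tilde\beta_j;1)+\lambda_{\min}(A)\sum_j\|\tilde m_j-G(\tilde\beta_j)B^T\tilde u_j\|^2 .
$$

Indices with $\tilde m_j=0$ contribute zero to both sides.

Let $M$ range over any bounded set. By (a), $g_i(\tilde\beta_j;1)\ge g_i(\beta_i^0;1)+c(\tilde\beta_j-\beta_i^0)^2$. Since $G$ is locally Lipschitz,

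$$
\|M_0^T\tilde u_j-G(\tilde\beta_j)B^T\tilde u_j\|^2=O\Big(\sum_i\alpha_{ij}^2(\tilde\beta_j-\beta_i^0)^2\Big).
$$

As $\sum_j\alpha_{ij}^2=1$, these bounds combine to give $\Phi(M)\ge\Phi_0+c'\|M-M_0\|^2$ with $c'>0$. This proves (R1).

The noiseless chains are therefore optimal, hence balanced, and $M_0=\sum_{i\le r}(\beta_i^0)^Lu_iv_i^T$. Since $v_i\in\mathcal K_i$, we have $V^TAV=\operatorname{diag}(a_i)$ and

$$T_l=\operatorname{diag}\big((\beta_i^0)^{L-2l}/\sqrt{a_i}\big).$$

So (b) gives (R2). We may take $\Theta_l=I$ in the hidden layers, and (5) gives the stated proportions. If $D=1$, then $B_\perp=\sum_{i>r}u_ib_i^T$. For $i>r$, the inequality $g_i''(0;1)>0$ says $\|b_i\|<\gamma$. This gives (R3).

*The core consists of chains.* Fix $i\le r$. Apply simultaneously the reflections that negate $\mathcal K_i$ in the input, coordinate $i$ in every hidden layer of the core, and $u_i$ in the output. The input and output reflections together preserve $A$ and $B$.

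The resulting isometry of the space of cores preserves $\mathcal L_{\rm core}$ and fixes $K^0$. By the uniqueness in Lemma 2, it also fixes $K^*$. This holds for every $i\le r$. Hence $K_2^*,\dots,K_D^*$ are diagonal, and column $i$ of $K_L^*$ is a multiple of $u_i$. These scalar weights are positive, because $K^*$ is close to $K^0$.

By Theorem 2 and (15), every global minimum has the form (7). Comparing losses within the family (7) gives the characterization.

*Whitened inputs.* Let $A=I$, $D\ge2$, $\lambda=\|b_i\|$ and $s=\beta^2>0$. Then $g_i(\beta;1)$ has the sign of $D\gamma(s+\gamma s^{1-D})-\lambda^2$. The minimum over $s$ of the first term is $\lambda_c^2$.

If $\lambda<\lambda_c$, the unique minimizer is $0$, where $g_i''=2D\gamma$. If $\lambda>\lambda_c$, consider

$$
\frac{dg_i}{ds}=D\gamma\Big(1-\lambda^2\frac{s^{D-1}}{(s^D+\gamma)^2}\Big).
$$

The fraction vanishes at $0$ and at infinity, and it has a single critical point on $(0,\infty)$. The derivative is negative somewhere, so it has two simple roots. The larger root is the unique minimizer, and it increases strictly with $\lambda$. This proves (a). For even $D$ we have $L-2l\ne0$, so (b) follows. $\square$

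### A.9 Proof of Theorem 4

We first show that there is $\delta'\in(0,\delta)$ such that, for large $\nu$, every expansion $W$ of $K^*(t,p)$ with proportions $\|p-p^0\|_\infty<\delta'$ is a critical point with positive definite Hessian.

The signed permutations of layer $l$ that fix $E_l$ preserve both $\mathcal L$ and $W$. Their average is $E_lE_l^T$. The gradient at $W$ is invariant under them, so it is itself an expansion. It vanishes because $K^*$ is critical.

The averaging projections of the different layers commute with each other and with the Hessian. The Hessian therefore splits over their joint eigenspaces. Each weight matrix touches at most two hidden layers, so there are only three kinds of block.

1. *No projection vanishes.* These are perturbations of the core. The block is positive definite by Lemma 2.
2. *The projections of layers $l-1$ and $l$ vanish.* Only $W_l$ changes. The loss is strongly convex in $W_l$, so the block is positive definite.
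3. *Only the projection of layer $l$ vanishes.* Only the neurons of layer $l$ change, with $E_l^T\dot W_l=0$ and $\dot W_{l+1}E_l=0$. Then $\dot Z=0$. By (9), the Hessian equals $\sum_j\dot z_j^T\nabla^2\psi(z_j)\dot z_j$.

If no suitable $\delta'$ exists, there is a sequence of these expansions with $\nu\to\infty$ and $p\to p^0$ along which some $\nabla^2\psi(z_j)$ is not positive definite. These networks are critical points with $\mathcal L(W)\to\Phi(M_0)$. Steps 1–4 of Section A.6 therefore apply, and we may take $Q_l=E_l\Theta_l^T$.

For $j$ in group $i$, the explicit form of an expansion gives $\sqrt n\,z_j=\pm J\zeta_i^0+o(1)$. The equation $J^T\nabla\psi(z_j)=0$ becomes

$$
2\Lambda\big(\zeta_i^0+o(1)\big)=\nabla\omega(\zeta_i^0)+o(1)=2\Lambda^0\zeta_i^0+o(1).
$$

The $\zeta_i^0$ form a basis, so $\Lambda\to\Lambda^0$. Step 4 then gives $\nabla^2\psi(z_j)\succ0$ for all $j$, a contradiction.

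By Theorem 2, for large $\nu$ every global minimum has $\|p-p^0\|_\infty<\delta'/2$. Since $r\ge2$, the condition $\delta'/2<\|p-p^0\|_\infty<\delta'$ defines a nonempty open subset of a product of $D$ simplices of dimension $r-1$. For large $\nu$, this subset contains at least $c\prod_ln_l^{r-1}$ arrays with $n_lp_{l,i}\in\mathbb N$.

It remains to check that different arrays give inequivalent networks. Neurons in different groups are linearly independent, so a network determines its groups. If two of our expansions are equivalent, their cores thus differ by signed permutations of the hidden units. These act freely at $K^0$. For small $\delta'$ and large $\nu$, both cores are so close to $K^0$ that the signed permutations must be trivial, and then the arrays agree.

The counted minima are therefore pairwise inequivalent, and none of them is a global minimum. $\square$
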